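# How Many Lanczos Steps Can a Sketch Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated funNyström++ estimates a concave spectral sum from a sketch of $k$ batched matrix–vector products (matvecs) and $q$ Lanczos matvecs. We determine how far one resource can substitute for the other. Our lower bound covers every randomized algorithm that spends $k$ matvecs in a fixed number of passes and then makes $q$ fully adaptive matvecs.

For the effective dimension $\operatorname{tr}(A(A+I)^{-1})$ of a matrix $0\preceq A\preceq\kappa I$, the optimal relative error is $\Theta(\kappa^{1/4}/\sqrt{q(k+q)})$, provided that $\kappa$ is large, $q\gtrsim\sqrt\kappa\log\kappa$, and $k\le\kappa^{3/2}q$. In the same range, this rate is optimal for $\log\det(I+A)$ within a factor $\log\kappa$. For an explicit concave polynomial of large degree $t$, the tradeoff of accelerated funNyström++ is optimal up to a constant when $q\ge 2t$ and $k\le t^3q$. The proof uses a random matrix on which all adaptive algorithms obey an exact conservation law.

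## 1 Introduction

A spectral sum $\operatorname{tr}f(A)=\sum_i f(\lambda_i(A))$ often has to be estimated from matvecs alone. Two standard examples have an increasing, concave $f$:

- **Effective dimension.** With $f(x)=x/(1+x)$, the sum counts the degrees of freedom of ridge regression.
- **Regularized log-determinant.** With $f(x)=\log(1+x)$, the sum appears in Gaussian process likelihoods.

Anonymous (2027) introduced *accelerated funNyström++* for such sums. It builds a Nyström approximation from $k$ matvecs and corrects it with $\ell$ random probes. Each probe takes about $t$ Lanczos steps, where $t$ is the degree needed to approximate $f$. The relative error is $\varepsilon$ once $k\ell\gtrsim\varepsilon^{-2}$. In terms of the number $q=\ell t$ of Lanczos matvecs, this condition is

$$kq\gtrsim t/\varepsilon^2. \tag{1}$$

Balancing $k$ and $q$ gives their bound of $O(t+\sqrt t/\varepsilon)$ matvecs.

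The two kinds of matvec have different prices. The sketch is a single product with a sparse matrix, whereas Lanczos needs many dependent, dense products. Their timings show that moving work into the sketch reduces the running time. So the whole curve (1) matters, and one may hope to beat it. For instance, a large sketch might precondition Lanczos or supply better starting vectors. We show that, in the worst case and over a wide range of budgets, no such device gains more than a constant factor.

### 1.1 Contributions

Our main result is a converse to (1). It rests on two facts about one random matrix $A$ with spectrum in $[1,\kappa]$. Let $T$ be the compression of $A$ to the span of the queries. Its eigenvalues are the Ritz values. The first fact is this:

> *An algorithm can distinguish $A+\theta I$ from $A-\theta I$, for small $\theta$, only by making $\operatorname{tr}T^{-2}$ large.*

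The second is an identity:

> *The expectation of $\operatorname{tr}T^{-1}$, plus $\kappa^{-1/2}$ times the nuclear norm of an associated oblique projector, is the same for all algorithms with the prescribed number of queries.*

Replacing $q$ queries changes that projector by a matrix of rank at most $2q$. This lets us charge the adaptive matvecs separately from a much larger sketch.

#### 1.1.1 Summary of results

Throughout, the number of sketching passes is fixed, and $\kappa$ and $t$ are sufficiently large.

1. **A product law.** Suppose $k+q\ge\sqrt\kappa$ and $k\le\kappa^{3/2}q$. Then relative error $\varepsilon$ for the effective dimension requires $q(k+q)\gtrsim\sqrt\kappa/\varepsilon^2$ (Corollary 3.2). If $q\ge\sqrt\kappa$ and $\kappa\ge1/\varepsilon$, no restriction on $k$ is needed.
2. **A matching algorithm.** For $q\gtrsim\sqrt\kappa\log\kappa$ and $k\le\kappa^{3/2}q$, this bound is attained with one sketching pass and one nonzero per row of the test matrix (Corollary 4.3).
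3. **Optimality of (1).** For an explicit concave polynomial of degree at most $t$, the optimal error is $\Theta(\sqrt{t/(q(k+q))})$ when $q\ge2t$ and $k\le t^3q$. In particular, $\Omega(\sqrt t/\varepsilon)$ matvecs are necessary for $\varepsilon\le c/\sqrt t$ (Corollary 4.5).

### 1.2 Related work

**Matvec lower bounds.** Trace estimation has complexity $\Theta(1/\varepsilon)$ (Meyer et al., 2021; Meyer, 2024), and Jiang et al. (2021) treat its nonadaptive version. For spectral sums, Chewi et al. (2023) and Dereziński et al. (2026) show that the approximation degree is a lower bound in high dimension. These are the closest earlier results. They account for $1/\varepsilon$ and $t$ separately. We know of no published bound that reaches $\sqrt t/\varepsilon$ for concave sums or relates the two budgets in (1). Simchowitz et al. (2018) prove a bound of product type for a different problem, PCA.

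**Hard distributions.** Studying the Schur complement left after adaptive queries is the method of Braverman et al. (2020), who used Wishart matrices. We use a matrix generalized inverse Gaussian law, whose behavior under Schur complements is classical (Butler, 1998). The integral in Lemma A.2 is a solvable case of the generalized Brézin–Gross–Witten model (see Alexandrov, 2018). We include its short proof.

**Algorithms.** Our upper bound combines funNyström++ (Persson & Kressner, 2023), the unequal budgets of Anonymous (2027), and multilevel trace estimation (Hallman & Troester, 2022). The sparse analysis of Anonymous (2027) uses subspace injectivity, which fails at constant sparsity (Huang et al., 2026). We use approximate matrix multiplication instead, in the spirit of Drineas & Mahoney (2005) and Clarkson & Woodruff (2013).

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

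**Definition 2.1.** An *$(R,k,q)$ algorithm* first makes at most $k$ matvecs in at most $R\ge1$ batches, called passes. It then makes at most $q$ further matvecs one at a time. Each batch and each later query may depend on all previous answers. Randomness and arbitrary measurable computation are free.

Let $\varepsilon_R(f,\kappa,k,q)$ be the infimum of the relative errors that such algorithms can guarantee for $\operatorname{tr}f(A)$ with probability $2/3$. The guarantee must hold in every dimension, for all real symmetric $0\preceq A\preceq\kappa I$.

The constants $c$ and $K$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $R$.

## 3 The product law

We consider functions $f\in C^1[1,\kappa]$ such that

$$\frac1{6x^2}\le f'(x)\le\frac1x\qquad\text{for }1\le x\le\kappa. \tag{2}$$

Examples are $x/(1+x)$, $\log(1+x)$ and $\log x$.

**Theorem 3.1 (Lower bound).** *For every $R$ there are $c,K>0$ with the following property. Let $\kappa\ge K$, $k\ge0$ and $q\ge1$, and let $N\ge K\max\{k+q,\sqrt\kappa\}$ be even. Let $f$ satisfy (2). For every $(R,k,q)$ algorithm there is a real symmetric $N\times N$ matrix $I\preceq A\preceq\kappa I$ on which, with probability greater than $1/3$, the error in $\operatorname{tr}f(A)$ is at least*

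$$c\sqrt{N/J},\qquad\text{where }J:=\frac q{\sqrt\kappa}+\frac k{\kappa^2}.$$

The quantity $J$ plays the role of a number of probes. One probe costs $\sqrt\kappa$ adaptive matvecs, or at least $\kappa^2$ sketch matvecs.

**Corollary 3.2 (Product law).** *Let $f\ge0$ satisfy (2). Suppose $\kappa\ge K$, $k+q\ge\sqrt\kappa$ and $k\le\kappa^{3/2}q$. Then*

$$\varepsilon_R(f,\kappa,k,q)\gtrsim\frac{\kappa^{1/4}}{f(\kappa)\sqrt{q(k+q)}}.$$

*Proof.* Take $N\asymp k+q$. Then $J\le2q/\sqrt\kappa$ and $\operatorname{tr}f(A)\le Nf(\kappa)$. ∎

If $q\ge\sqrt\kappa$ and $k>\kappa^{3/2}q$, then $q(k+q)\ge\kappa^{5/2}$. So for $\kappa\ge1/\varepsilon$, the inequality $q(k+q)\ge\sqrt\kappa/\varepsilon^2$ is automatic for these excluded budgets.

We prove Theorem 3.1 from four ingredients.

### 3.1 Ingredient 1: An ensemble with two scales

It is convenient to work over $\mathbb C$. A Hermitian matrix of order $n=N/2$ acts on $\mathbb C^n=\mathbb R^N$ as a real symmetric matrix with every eigenvalue doubled. One complex matvec simulates one real matvec.

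Fix the algorithm's random seed, and extend its rule arbitrarily to all Hermitian inputs. After orthogonalizing and padding, its queries are orthonormal, each of its $R$ passes has exactly $k$ queries, and exactly $q$ queries follow. Set

$$j=Rk+q,\qquad d=n-j,\qquad a=80n/\kappa,\qquad b=80n.$$

Taking $K$ large makes $\kappa$, $n$ and $n/j$ as large as we need, and ensures $n\ge\sqrt\kappa$.

Draw a positive definite $A\in\mathbb C^{n\times n}$ with Lebesgue density proportional to

$$\det(A)^{-d-1/2}\exp\big(-a\operatorname{tr}A-b\operatorname{tr}A^{-1}\big). \tag{3}$$

Informally, about half of the eigenvalues have order $1$ and carry the signal. The other half have order $\kappa$ and are too numerous to deflate.

Extend $f$ continuously to $\mathbb R$ by making it constant on each side of $[1,\kappa]$.

**Lemma 3.3 (Spectrum).** *Let $\mathcal G$ be the event that the spectrum of $A$ lies in $[2,\kappa/2]$ and at least $n/800$ eigenvalues are at most $1600$. Then*

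$$\Pr(\mathcal G^c)\le3e^{-n},\qquad \mathbb E\|A\|^2\lesssim\kappa^2,\qquad \mathbb E\|A^{-1}\|^2\lesssim1.$$

*Moreover, $\operatorname{Var}\operatorname{tr}f(A+\theta I)\le\sqrt\kappa$ for $|\theta|\le1$.*

The proof is in Section A.3.

### 3.2 Ingredient 2: A conservation law

Let the columns of $Q$ be the queries made so far. Complete them to a unitary matrix $[Q\ Q_\perp]$, and define

$$T=Q^*AQ,\qquad B=Q_\perp^*AQ,\qquad S=Q_\perp^*AQ_\perp-BT^{-1}B^*,$$

$$H=QT^{-1}Q^*,\qquad Y=Q_\perp-QT^{-1}B^*,\qquad \Psi=Y^*Y=I+BT^{-2}B^*.$$

All of these except $S$ are known to the algorithm. Block elimination gives

$$A^{-1}=H+YS^{-1}Y^*,\qquad I-HA=YQ_\perp^*,\qquad Y^*AY=S,\qquad Q^*AY=0. \tag{4}$$

Since $BT^{-1}B^*\preceq Q_\perp^*AQ_\perp$, we also have

$$\|I-HA\|^2=\|\Psi\|\le1+\|A\|\|H\|. \tag{5}$$

The matrix $A^{1/2}HA^{1/2}$ is the orthogonal projector onto the range of $A^{1/2}Q$. Hence $H\preceq A^{-1}$, and each query adds a positive semidefinite (psd) matrix of rank one to $H$.

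**Theorem 3.4 (Conservation law).** *Let $A$ have density (3). Every adaptive choice of exactly $j$ orthonormal queries satisfies*

$$\mathbb E\Big[\operatorname{tr}H+\frac{\|I-HA\|_*}{\sqrt\kappa}\Big]=\mathbb E\operatorname{tr}A^{-1}-\frac{d(d+1)}{4b}.$$

The right side does not depend on the queries. We chose the exponent in (3) so that the conditional law of $S$ after $j$ queries has an elementary normalizing constant. The proof is in Section A.2.

### 3.3 Ingredient 3: A few passes find no small Ritz values

**Lemma 3.5 (Passes).** *There is $h=h(R)$ such that, if the $j$ queries are made in $R+1$ batches of fixed sizes, then*

$$\Pr\big(\mathcal G\text{ holds and }\|H\|>h/\kappa\big)\le(R+1)e^{-n/20000}.$$

We prove this in Section B. The conservation law transfers the information to algorithms whose last $q$ queries are adaptive.

**Proposition 3.6.** *There is $K_1=K_1(R)$ such that, for the $(R,k,q)$ algorithm, with probability at least $0.999$ the event $\mathcal G$ holds and $\operatorname{tr}T^{-2}\le K_1J$.*

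*Proof.* Let $H_0$ be the value of $H$ after the $R$ passes. Run a reference algorithm on the same $A$. It makes the same passes, followed by any $q$ further orthonormal queries in one batch. Let $H'$ be its final value of $H$.

Both $H-H_0$ and $H'-H_0$ are psd of rank $q$. So $I-HA$ and $I-H'A$ differ by a matrix of rank at most $2q$. Weyl's inequality for singular values gives

$$\|I-H'A\|_*-\|I-HA\|_*\le2q\|I-H'A\|.$$

Apply Theorem 3.4 to both algorithms and subtract. Using $\operatorname{tr}(H'-H_0)\le q\|H'\|$, we obtain

$$\mathbb E\operatorname{tr}(H-H_0)\le q\,\mathbb E\Big[\|H'\|+\frac{2\|I-H'A\|}{\sqrt\kappa}\Big]. \tag{6}$$

Let $\mathcal G'=\mathcal G\cap\{\|H'\|\le h/\kappa\}$. On $\mathcal G'$, the bracket in (6) is $O(\kappa^{-1/2})$ by (5). Its second moment is $O(1)$ by (5), Lemma 3.3 and $H'\preceq A^{-1}$.

The complement of $\mathcal G'$ has probability at most $(R+4)e^{-n/20000}$. Since $n\ge\sqrt\kappa$, Cauchy–Schwarz shows that it also contributes $O(\kappa^{-1/2})$ to the expectation. Therefore

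$$\mathbb E\operatorname{tr}(H-H_0)\lesssim q/\sqrt\kappa.$$

On $\mathcal G'$ we have $\|H_0\|\le h/\kappa$ and $0\preceq H-H_0\preceq I/2$. Hence

$$\operatorname{tr}T^{-2}=\|H\|_F^2\le2\|H_0\|_F^2+2\|H-H_0\|_F^2\le\frac{2Rkh^2}{\kappa^2}+\operatorname{tr}(H-H_0).$$

Markov's inequality finishes the proof. The resulting $K_1$ does not change when $K$ is increased. ∎

### 3.4 Ingredient 4: Detecting a shift

**Lemma 3.7 (Shifts).** *Let $0<\theta\le1$. Suppose that on input $A$, with probability at least $0.999$, the event $\mathcal G$ holds and $n\theta^2\operatorname{tr}T^{-2}\le10^{-6}$. Then the transcripts on inputs $A+\theta I$ and $A-\theta I$ are within $0.1$ in total variation.*

The proof is in Section C.

### 3.5 Result: Proof of Theorem 3.1

Assume $K_1\ge1$ and put $\theta=10^{-3}(K_1nJ)^{-1/2}$. Since $nJ\ge1$, we have $\theta\le1$. By Proposition 3.6 and Lemma 3.7, the transcripts on $A\pm\theta I$ are within $0.1$ in total variation. This holds for each seed, so it also holds for the randomized algorithm.

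Let $F_\pm=\operatorname{tr}f(A\pm\theta I)$. Always $F_+\ge F_-$. On $\mathcal G$, condition (2) gives

$$F_+-F_-\ge\frac n{800}\cdot\frac{2\theta}{6\cdot1601^2}.$$

Thus $\mathbb EF_+-\mathbb EF_-\ge4\Delta$, where $\Delta=c_0n\theta$ for an absolute constant $c_0>0$. Moreover,

$$\Delta^2\asymp\frac nJ\ge\frac{n\sqrt\kappa}{k+q}\ge\frac{K\sqrt\kappa}2.$$

For large $K$, Lemma 3.3 and Chebyshev's inequality give $\Pr(|F_\pm-\mathbb EF_\pm|\ge\Delta)\le0.01$.

Suppose the algorithm has error below $2\Delta$ with probability at least $2/3$ on every admissible real input. On $\mathcal G$, both $A\pm\theta I$ are admissible, and their real spectral sums are $2F_\pm$. Comparing the output with $\mathbb EF_++\mathbb EF_-$ then identifies the sign with probability at least $0.65$ under either hypothesis. This requires total variation distance at least $0.3$, a contradiction. Since $\Delta\asymp\sqrt{N/J}$, the theorem follows. ∎

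## 4 Case study: Functions for which the bound is attained

A *CountSketch* $\Omega\in\mathbb R^{N\times k}$ has independent rows, each containing one random sign in a uniformly random position. Let $\widehat A=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A$ be its Nyström approximation. The next lemma shows that trace estimation does not need the logarithmic row sparsity assumed by Anonymous (2027).

**Lemma 4.1 (One nonzero per row).** *Let $0\preceq A\preceq\kappa I$, and let $f$ be continuous, nonnegative, increasing and concave on $[0,\kappa]$. Then*

$$\mathbb E\|f(A)-f(\widehat A)\|_F^2\le\frac{32}k\big(\operatorname{tr}f(A)\big)^2.$$

Now consider finite-valued functions of the form

$$f(x)=\int_{[1,\infty)}\frac x{x+s}\,d\mu(s),\qquad\mu\ge0. \tag{7}$$

These include $x/(1+x)$ and $\log(1+x)$.

**Theorem 4.2 (Upper bound).** *Let $f$ have the form (7), and let $\kappa\ge1$ and $q\ge K\sqrt\kappa$. Then*

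$$\varepsilon_1(f,\kappa,k,q)\lesssim\frac{\kappa^{1/4}}{\sqrt{q(k+q)}}+e^{-cq/\sqrt\kappa}.$$

**Corollary 4.3 (Optimal tradeoff).** *Let $\kappa\ge K$, $q\ge K\sqrt\kappa\log\kappa$ and $k\le\kappa^{3/2}q$. For $f(x)=x/(1+x)$,*

$$\varepsilon_R(f,\kappa,k,q)\asymp\frac{\kappa^{1/4}}{\sqrt{q(k+q)}}.$$

*For $f(x)=\log(1+x)$, the same upper bound holds, and the lower bound holds after division by $\log\kappa$.*

*Proof.* Combine Corollary 3.2 and Theorem 4.2. With $\ell=q/\sqrt\kappa$, the main term is at least $1/(2\ell\kappa)$. This dominates $e^{-c\ell}$ when $\ell\ge K\log\kappa$. ∎

For example, let a sketch matvec cost $p\in[\kappa^{-3/2},1]$ and an adaptive matvec cost $1$. With a total budget $W\ge3K\sqrt\kappa\log\kappa$, the best error for the effective dimension is $\Theta(\sqrt p\,\kappa^{1/4}/W)$. Spending half of the budget on each phase attains it.

For the log-determinant, the logarithmic gap disappears if error is measured additively.

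**Corollary 4.4 (Log-determinant).** *Let $\kappa\ge K$ and $k\le\kappa^{3/2}q$. Let $N\ge K(k+q)$ be even, and suppose $q\ge K\sqrt\kappa\log N$. Over $N\times N$ matrices $I\preceq A\preceq\kappa I$, the optimal additive error of an $(R,k,q)$ algorithm for $\log\det A$, at success probability $2/3$, is $\Theta(\kappa^{1/4}\sqrt{N/q})$.*

Finally, we return to (1). For a polynomial, the approximation degree used by Anonymous (2027) is at most its actual degree, whatever the tolerance and dimension.

**Corollary 4.5 (Optimality in terms of the degree).** *For every $t\ge K$ there are $\kappa\asymp t^2$ and a polynomial $f$ of degree at most $t$ that is nonnegative, increasing and concave on $[0,\kappa]$, such that*

$$\varepsilon_R(f,\kappa,k,q)\asymp\sqrt{\frac t{q(k+q)}}\qquad\text{whenever }q\ge2t\text{ and }k\le t^3q.$$

*For this $f$ and $\varepsilon\le c/\sqrt t$, every adaptive algorithm with relative error $\varepsilon$ needs $\Omega(\sqrt t/\varepsilon)$ matvecs.*

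The remaining proofs for this section are in Section D.

## 5 Conclusion

In the stated ranges, the product of the two budgets governs the optimal error. In particular, the term $\sqrt t/\varepsilon$ in the bound for accelerated funNyström++ cannot be improved even by a logarithm.

Several cases remain open. Our constants deteriorate with the number of passes, and we do not know whether the range $k\le\kappa^{3/2}q$ can be enlarged. A factor $\log\kappa$ remains for the relative error of $\log\det(I+A)$. Condition (2) also excludes functions of faster than logarithmic growth, so the lower bound makes no claim about the von Neumann entropy.

## References

- A. Alexandrov. Cut-and-join description of generalized Brezin–Gross–Witten model. *Adv. Theor. Math. Phys.* 22, 2018.
- T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Math. Z.* 197, 1988.
- Anonymous. Supercharging trace estimation for concave matrix functions. Submitted to ICLR, 2027.
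- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- R. Butler. Generalized inverse Gaussian distributions and their Wishart connections. *Scand. J. Statist.* 25, 1998.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.
- M. Dereziński, E. Epperly and R. Meyer. The matrix–vector complexity of $Ax=b$. *COLT*, 2026.
- P. Drineas and M. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *JMLR* 6, 2005.
- E. Hallman and D. Troester. A multilevel approach to stochastic trace estimation. *Linear Algebra Appl.*, 2022.
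- H. Huang, M. Rudelson and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.
- C. Itzykson and J.-B. Zuber. The planar approximation II. *J. Math. Phys.* 21, 1980.
- S. Jiang, H. Pham, D. Woodruff and Q. Zhang. Optimal sketching for trace estimation. arXiv:2111.00664, 2021.
- R. Meyer. *Towards Optimal Matrix-Vector Complexity in Numerical Linear Algebra*. PhD thesis, New York University, 2024.
- R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.
- D. Persson and D. Kressner. Randomized low-rank approximation of monotone matrix functions. *SIAM J. Matrix Anal. Appl.* 44, 2023.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A The ensemble and its conservation law

### A.1 Conditioning on a transcript

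The following coordinates account for adaptivity. Before each query, conjugate the unqueried block by a unitary matrix, chosen from the previous answers, so that the query becomes its first basis vector. Record the first column of that block, and delete its first row and column.

Let $\tau$ list the recorded columns, and let $D$ be the block that remains. Unitary conjugation preserves Lebesgue measure. By Fubini's theorem, $A\mapsto(\tau,D)$ is therefore a measure-preserving bijection. The list $\tau$ is equivalent to the transcript and determines $Q$, $Q_\perp$, $T$ and $B$.

For fixed $\tau$, passing from $D$ to $S$ is a translation. By (3) and (4), the density of $(\tau,S)$ is $Z_0^{-1}e^{-V(T,B,S)}$. Here $Z_0$ normalizes (3), and

$$\begin{aligned}V(T,B,S)={}&(d+\tfrac12)(\log\det T+\log\det S)+a\operatorname{tr}T+a\operatorname{tr}(S+BT^{-1}B^*)\\&+b\operatorname{tr}T^{-1}+b\operatorname{tr}\big((I+BT^{-2}B^*)S^{-1}\big).\end{aligned} \tag{8}$$

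We set $V=\infty$ unless $T,S\succ0$. After any fixed number of queries, the conditional density of $S$ is thus proportional to

$$\det(S)^{-\gamma}\exp\big(-a\operatorname{tr}S-b\operatorname{tr}(\Psi S^{-1})\big),\qquad\gamma=d+\tfrac12. \tag{9}$$

We will also isolate one direction in (9). If $S$ has order $m$, write

$$S=\begin{pmatrix}s&sz^*\\ sz&S'+szz^*\end{pmatrix},\qquad X=(S')^{-1},\qquad \Psi e_1=\psi\binom1w.$$

The Jacobian is $s^{2m-2}$. Given $S'$, the density of $(s,z)$ is proportional to

$$s^{2m-2-\gamma}\exp\Big(-as(1+|z|^2)-\frac{b\psi}s-b\psi(z-w)^*X(z-w)\Big). \tag{10}$$

This last calculation is valid for any exponent $\gamma$.

### A.2 Proof of Theorem 3.4

Write $\operatorname{Van}(x)=\prod_{i<l}(x_l-x_i)$.

**Imported Theorem A.1 (Harish-Chandra–Itzykson–Zuber formula; Itzykson & Zuber, 1980).** *Let $X$ and $M$ be Hermitian of order $d$, with simple spectra $x$ and $y$. For a Haar unitary $U$,*

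$$\mathbb E\,e^{-\operatorname{tr}(MUXU^*)}=c_d\,\frac{\det[e^{-y_ix_l}]}{\operatorname{Van}(x)\operatorname{Van}(y)},$$

*where $c_d\ne0$ depends only on $d$.*

**Lemma A.2.** *For matrices of order $d$, and any $a,b>0$ and $\Psi\succ0$, the integral of (9) is*

$$Z(a,b,\Psi)=\eta(\Psi)\,a^{-d(d-1)/4}\,b^{-d(d+1)/4}\exp\big(-2\sqrt{ab}\operatorname{tr}\Psi^{1/2}\big),$$

*where $\eta(\Psi)$ does not depend on $a$ or $b$.*

*Proof.* Let $y_i$ be the eigenvalues of $b\Psi$, and assume first that they are distinct. Substitute $X=S^{-1}$, so that $dS=\det(X)^{-2d}dX$. Diagonalizing $X$ contributes a factor $\operatorname{Van}(x)^2$. Apply Imported Theorem A.1 and expand the two determinants that remain. Up to a factor depending only on $d$,

$$Z\propto\frac{\det[\phi_l(y_i)]}{\operatorname{Van}(y)},\qquad\phi_l(y)=\int_0^\infty x^{-l-1/2}e^{-yx-a/x}\,dx,\quad0\le l<d.$$

The classical scalar integral is $\phi_0(y)=\sqrt{\pi/y}\,e^{-2\sqrt{ay}}$, and $\phi_l=(-\partial_a)^l\phi_0$. So $\phi_l/\phi_0$ is a polynomial of degree $l$ in $\sqrt y$ with leading coefficient $a^{-l/2}$. The determinant equals $a^{-d(d-1)/4}\operatorname{Van}(\sqrt y)\prod_i\phi_0(y_i)$. Hence

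$$Z\propto a^{-d(d-1)/4}\exp\Big(-2\sum_i\sqrt{ay_i}\Big)\prod_{i\le l}\big(\sqrt{y_i}+\sqrt{y_l}\big)^{-1}.$$

This extends to repeated eigenvalues by continuity. Factoring out the power of $b$ proves the lemma. ∎

After $j$ queries, $S$ has order $d$. Differentiating $-\log Z$ with respect to $b$ gives

$$\mathbb E\big[\operatorname{tr}(\Psi S^{-1})\mid\tau\big]=\frac{d(d+1)}{4b}+\sqrt{\frac ab}\operatorname{tr}\Psi^{1/2}.$$

By (4), $\operatorname{tr}A^{-1}=\operatorname{tr}H+\operatorname{tr}(\Psi S^{-1})$ and $\operatorname{tr}\Psi^{1/2}=\|I-HA\|_*$. Since $a/b=1/\kappa$, taking expectations proves Theorem 3.4. ∎

### A.3 Proof of Lemma 3.3

**Extreme eigenvalues.** Fix a unit vector $v$, and apply (10) to $s=v^*Av$ with $\Psi=I$. Given $z$ and $S'$, the logarithmic derivative of the density of $s$ is at most $2n/s+b/s^2-a$. For $\kappa\ge400$ we have $ab\le16n^2$, so this is at most $-a/2$ when $s\ge8n/a$. Therefore $\Pr(as>8n+2u)\le e^{-u}$.

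A $1/4$-net of the unit sphere has at most $81^n$ points. The norm $\|A\|$ is at most twice the largest value of $v^*Av$ on it. A union bound gives

$$\Pr\big(a\|A\|>(36+4u)n\big)\le e^{-un}\qquad(u\ge0).$$

The density of $A^{-1}$ has the same form, with $a$ and $b$ exchanged and exponent $\gamma=2n-d-\frac12>0$. So the same bound holds for $b\|A^{-1}\|$. These tails give the moment bounds. At $u=1$, they place the spectrum in $[2,\kappa/2]$ except with probability $2e^{-n}$.

**Small eigenvalues.** Make any $j$ fixed queries. By Lemma A.2,

$$\mathbb E\,e^{-b\operatorname{tr}A^{-1}}\le\mathbb E\,\frac{Z(a,2b,\Psi)}{Z(a,b,\Psi)}\le2^{-d^2/4}.$$

Hence $\Pr(b\operatorname{tr}A^{-1}\le d^2/8)\le e^{-d^2/25}\le e^{-n}$. Since $d\ge0.9n$, outside this event we have $\operatorname{tr}A^{-1}\ge n/800$.

If $A\succeq2I$ and exactly $n_0$ eigenvalues are at most $1600$, then $\operatorname{tr}A^{-1}\le n_0/2+n/1600$. Thus $n_0\ge n/800$.

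**Variance.** We use the following inequality.

**Imported Theorem A.3 (Brascamp & Lieb, 1976).** *If a probability density $e^{-W}$ on an open convex set satisfies $\nabla^2W\succeq\alpha I$ with $\alpha>0$, then $\operatorname{Var}g\le\alpha^{-1}\mathbb E|\nabla g|^2$ for Lipschitz $g$.*

The ordered logarithms $y_1>\dots>y_n$ of the eigenvalues of $A$ have density proportional to

$$\prod_{i<l}(e^{y_i}-e^{y_l})^2\prod_i\exp\big((\tfrac12-d)y_i-ae^{y_i}-be^{-y_i}\big).$$

Each function $\log(e^{y_i}-e^{y_l})$ is concave. So we may take $\alpha=2\sqrt{ab}=160n/\sqrt\kappa$. By (2), the function $y\mapsto f(e^y+\theta)$ is $2$-Lipschitz for $|\theta|\le1$. The variance is therefore at most $4n/\alpha\le\sqrt\kappa$. ∎

## B Proof of Lemma 3.5

Put $\omega=10^{-4}$. Condition on the transcript before a nonempty batch, and suppose that $\|\Psi\|\le L$ for a given constant $L$. The matrix $S$ has order $m\ge d+1$.

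**One direction.** Fix a unit vector $v$, and use the coordinates (10) with $s=v^*Sv$. Let $x_l$ be the eigenvalues of $X$. Let $w_l$ be the coordinates of $w$ in its eigenbasis, and put $\beta_l=b\psi x_l$. Integrating out the Gaussian variable $z$ shows that, given $S'$, the density of $s$ is

$$\varphi(s)\propto s^{2m-d-5/2}e^{-as-b\psi/s}\prod_{l=1}^{m-1}\frac1{as+\beta_l}\exp\Big(-\frac{as\beta_l}{as+\beta_l}|w_l|^2\Big).$$

We have $\psi\ge1$ and $1+|w|^2=|\Psi e_1|^2/\psi^2\le L$. Differentiating gives

$$s\frac{d}{ds}\log\big(s\varphi(s)\big)\ge m-d-\frac12+\sum_l\frac{\beta_l}{as+\beta_l}-asL. \tag{11}$$

Let $\mathcal E_v$ be the event that $X$ has at least $n/1600$ eigenvalues that are at least $1/1600$. This event is determined by $S'$. The matrix $X$ is a compression of $A^{-1}$ to a subspace of codimension at most $j\le n/1600$. By interlacing, $\mathcal G\subseteq\mathcal E_v$.

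Set $s_1=\omega n/(aL)=\omega\kappa/(80L)$. On $\mathcal E_v$, at least $n/1600$ of the $\beta_l$ are at least $n/20$. So for $s\le s_1$, the right side of (11) is at least $n/3200-\omega n\ge\omega n$.

It follows that $(s/2)\varphi(s/2)\le2^{-\omega n}s\varphi(s)$ on $(0,s_1]$. Integrating against $ds/s$ yields

$$\Pr\big(\mathcal G\text{ and }v^*Sv\le s_1/2\mid\tau\big)\le2^{-\omega n}. \tag{12}$$

**One batch.** Write the batch as $Q_\perp W$, where $W$ has at most $j$ orthonormal columns. Let $\delta=\omega/(320L)$. Take a $\delta$-net of the unit sphere in the range of $W$, with at most $(3/\delta)^{2j}$ points.

On $\mathcal G$ we have $\|S\|\le\kappa/2$. Moving to a net point therefore changes $v^*Sv$ by at most $\delta\kappa=s_1/4$. If $j/n$ is small enough in terms of $L$, then (12) gives

$$\Pr\big(\mathcal G\text{ and }\lambda_{\min}(W^*SW)<\delta\kappa\mid\tau\big)\le(3/\delta)^{2j}2^{-\omega n}\le e^{-\omega n/2}.$$

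By (4), the batch adds $YW(W^*SW)^{-1}W^*Y^*$ to $H$. On $\mathcal G$, outside the event just bounded, this increment has norm at most $L/(\delta\kappa)$.

**All batches.** Define $h_0=0$ and $h_{r+1}=h_r+320(1+h_r)^2/\omega$. Suppose that $\mathcal G$ holds and $\|H\|\le h_r/\kappa$ after $r$ batches. Then (5) gives $\|\Psi\|\le1+h_r$. Apply the one-batch bound with $L=1+h_r$, and sum the $R+1$ failure probabilities. This proves the lemma with $h=h_{R+1}$. ∎

## C Proof of Lemma 3.7

Let $p_\theta(\tau)$ be the density of the transcript on input $A+\theta I$. The coordinates of Section A.1 do not depend on the input distribution. Translating the remaining block gives

$$p_\theta(\tau)=Z_0^{-1}\int e^{-V(T-\theta I,B,S)}\,dS.$$

Define the second difference

$$\Gamma=V(T+\theta I,B,S)+V(T-\theta I,B,S)-2V(T,B,S).$$

Cauchy–Schwarz in the variable $S$ shows that

$$\int\sqrt{p_\theta p_{-\theta}}\,d\tau\ge\mathbb E\,e^{-\Gamma/2}, \tag{13}$$

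where the expectation refers to the run on the unshifted matrix $A$.

For $x\ge2\theta$, direct calculation gives

$$\frac1{x+\theta}+\frac1{x-\theta}-\frac2x\le\frac{11\theta^2}{x^3},\qquad\frac1{(x+\theta)^2}+\frac1{(x-\theta)^2}-\frac2{x^2}\le\frac{11\theta^2}{x^4}.$$

On $\mathcal G$ we have $T\succeq2I$, so these inequalities apply to its eigenvalues. The term $\log\det T$ in (8) has a nonpositive second difference. Consequently,

$$\Gamma\le11\theta^2\Big(a\operatorname{tr}(BT^{-3}B^*)+b\operatorname{tr}T^{-3}+b\operatorname{tr}(S^{-1}BT^{-4}B^*)\Big).$$

Since $\|BT^{-1}B^*\|\le\|A\|$, the first trace is at most $\|A\|\operatorname{tr}T^{-2}$. By (4),

$$Q^*A^{-1}Q=T^{-1}+T^{-1}B^*S^{-1}BT^{-1}.$$

So the other two traces sum to $\operatorname{tr}(T^{-2}Q^*A^{-1}Q)\le\|A^{-1}\|\operatorname{tr}T^{-2}$. On $\mathcal G$, it follows that

$$\Gamma\le11\theta^2\big(a\|A\|+b\|A^{-1}\|\big)\operatorname{tr}T^{-2}\le880\,n\theta^2\operatorname{tr}T^{-2}.$$

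By hypothesis, the right side of (13) is at least $0.999\,e^{-0.001}\ge0.998$. The total variation distance is therefore at most $\sqrt{1-0.998^2}<0.1$. ∎

## D Proofs for Section 4

Let symmetric matrices $M$ and $M'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_l,u'_l)$. Then

$$\|g(M)-g(M')\|_F^2=\sum_{i,l}\langle u_i,u'_l\rangle^2\big(g(\lambda_i)-g(\lambda'_l)\big)^2.$$

For absolutely continuous functions on an interval containing both spectra, this implies

$$|g_1'|\le g_2'\quad\Longrightarrow\quad\|g_1(M)-g_1(M')\|_F\le\|g_2(M)-g_2(M')\|_F. \tag{14}$$

We also use the standard fact that the Girard–Hutchinson estimate of $\operatorname{tr}M$ from $\ell$ independent sign vectors is unbiased, with variance at most $2\|M\|_F^2/\ell$.

### D.1 Proof of Lemma 4.1

**Imported Theorem D.1 (Ando, 1988).** *If $g$ is operator monotone on $[0,\infty)$ with $g(0)=0$, and $0\preceq\widehat A\preceq A$, then $\|g(A)-g(\widehat A)\|_F\le\|g(A-\widehat A)\|_F$.*

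By concavity, $f(x)=f(0)+\int\min(x,s)\,d\nu(s)$ for a nonnegative measure $\nu$ on $(0,\kappa]$. Define

$$g(x)=\int\frac{sx}{x+s}\,d\nu(s).$$

This function is operator monotone, with $g\le f$ and $f'\le4g'$ on $[0,\kappa]$. Put $E=A-\widehat A$ and $G=g(A)$. By (14) and Imported Theorem D.1, it suffices to prove $\mathbb E\|g(E)\|_F^2\le2(\operatorname{tr}G)^2/k$.

The Nyström residual satisfies $0\preceq E\preceq A$ and $E\Omega=0$. Thus $g(E)=G^{1/2}WG^{1/2}$ for some $0\preceq W\preceq I$, and $g(E)\Omega=0$. The latter forces $W^{1/2}G^{1/2}\Omega=0$. Hence

$$\begin{aligned}\|g(E)\|_F=\|W^{1/2}GW^{1/2}\|_F&=\|W^{1/2}G^{1/2}(I-\Omega\Omega^\top)G^{1/2}W^{1/2}\|_F\\&\le\|G^{1/2}(I-\Omega\Omega^\top)G^{1/2}\|_F.\end{aligned}$$

The matrix $I-\Omega\Omega^\top$ has zero diagonal. Its entries above the diagonal are uncorrelated, with mean zero and variance $1/k$. So the expected square of the last norm is

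$$\frac2k\sum_{i<l}(G_{ii}G_{ll}+G_{il}^2)\le\frac2k(\operatorname{tr}G)^2.$$

This proves the lemma. ∎

### D.2 Proof of Theorem 4.2

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. For $s\ge1$, define the polynomial

$$r_s(x)=\frac1{x+s}\Big(1-\frac{\mathcal T_m(1-2x/\kappa)}{\mathcal T_m(1+2s/\kappa)}\Big).$$

Since $\mathcal T_m(1+2/\kappa)\ge\frac12e^{m/\sqrt\kappa}$, it satisfies

$$|(x+s)r_s(x)-1|\le2e^{-m/\sqrt\kappa}\qquad\text{on }[0,\kappa]. \tag{15}$$

Approximate $f'=\int s(x+s)^{-2}d\mu(s)$ by $\int s\,r_s(x)^2d\mu(s)$, and integrate in $x$. For $i\ge0$, this produces polynomials $f_i$ such that

$$\deg f_i\le2^it_0,\qquad f_i(0)=0,\qquad|f_i'-f'|\le2^{-2^i}f'\text{ on }[0,\kappa],$$

where $t_0\asymp\sqrt\kappa$. Put $f_{-1}=0$ and $g_i=f_i-f_{i-1}$.

Let $0\preceq A_0\preceq\kappa I$ be any explicitly known matrix. Let $L$ be the largest integer with $4\cdot2^Lt_0\le q$. For $i=0,\dots,L$, estimate $\operatorname{tr}(g_i(A)-g_i(A_0))$ with $\lceil2^L4^{-i}\rceil$ fresh sign vectors. Add these estimates to $\operatorname{tr}f_L(A_0)$.

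This uses at most $\sum_i2^it_0(2^L4^{-i}+1)\le q$ matvecs. The bias is at most $2^{-2^L}\operatorname{tr}f(A)$. By (14),

$$\|g_i(A)-g_i(A_0)\|_F\lesssim2^{-2^{i-1}}\|f(A)-f(A_0)\|_F.$$

Summing the variances, the root mean square error is at most a constant times

$$\frac{\kappa^{1/4}}{\sqrt q}\,\|f(A)-f(A_0)\|_F+e^{-cq/\sqrt\kappa}\operatorname{tr}f(A). \tag{16}$$

To prove the theorem, form $A_0=\widehat A$ from a CountSketch with $k+\lfloor q/2\rfloor$ columns. Run the estimator with the remaining matvecs. Lemma 4.1, (16) and Markov's inequality give the result. ∎

### D.3 Proof of Corollary 4.4

The lower bound is Theorem 3.1 with $f=\log$.

For the upper bound, let $L=\lfloor\log_4\kappa\rfloor$. Split

$$\log(1+y)=\int_1^\infty\frac y{y+s}\frac{ds}s$$

into the integrals over $[4^l,4^{l+1})$ for $0\le l<L$, and over $[4^L,\infty)$. Every piece is at most $\log5$ on $[0,\kappa]$.

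Apply (16) to piece $l$, using the matrix $4^{-l}(A-I)$, the norm bound $4^{-l}\kappa$, the choice $A_0=0$, and $\lfloor2^{-l/2}q/4\rfloor$ matvecs. These budgets sum to at most $q$. The total root mean square error is at most a constant times

$$\sum_{l\ge0}\Big(2^{-l/4}\kappa^{1/4}\sqrt{N/q}+Ne^{-c2^{l/2}q/\sqrt\kappa}\Big)\lesssim\kappa^{1/4}\sqrt{N/q}.$$

The last step uses $K\sqrt\kappa\log N\le q\le N$. ∎

### D.4 Proof of Corollary 4.5

Take $r=r_1$ in (15) with $m=\lceil3\sqrt\kappa\,\rceil$, so that $|(1+x)r(x)-1|\le0.1$. Define

$$f(0)=0,\qquad f'(x)=(1+\kappa)^{-2}+2\int_x^\kappa r(y)^3\,dy.$$

On $[0,\kappa]$ we have $f''<0$ and $0.9^3\le(1+x)^2f'(x)\le1.1^3$. Thus $f$ is nonnegative, increasing and concave. It satisfies (2), and $f(\kappa)\le2$. Choosing $\kappa$ to be a sufficiently small constant multiple of $t^2$ ensures $\deg f\le t$.

If $k\le t^3q$, then $J\lesssim q/t$. Theorem 3.1 with $N\asymp k+q$ gives the lower bound.

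For the upper bound, form $\widehat A$ from a CountSketch with $k+\lfloor q/2\rfloor$ columns. Estimate $\operatorname{tr}(f(A)-f(\widehat A))$ with $\lfloor q/(2t)\rfloor$ probes, each evaluated exactly, and add $\operatorname{tr}f(\widehat A)$. Lemma 4.1 gives the stated error.

For the final claim, set $k=0$. An algorithm with $q$ matvecs has worst-case relative error $\Omega(\sqrt t/\max\{q,2t\})$. When $\varepsilon\le c/\sqrt t$ with $c$ small enough, this forces $q\gtrsim\sqrt t/\varepsilon$. ∎
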